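\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Js}{J^\star}
\newcommand{\Jc}{J^{\mathrm{cyc}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\coh}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Sharp Worst-Case Laws for Storage Duration in\\ Energy Storage Networks with I.I.D.\ Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grids with much renewable generation use storages whose durations range from minutes to months. If disturbances are independent and identically distributed (i.i.d.) and all storages have the same duration, Lyapunov optimization shows that capacity beyond $R$ periods is worth $O(1/R)$ per unit of price-weighted power. That bound is governed by the shortest storage. When durations differ, it leaves open how long storage must last and how long a planning cycle must be.

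We settle the worst case of both questions for networks with i.i.d.\ disturbances, convex Lipschitz costs, symmetric power ratings and no self-discharge. For a fixed number $K$ of distinct durations, the worst-case value of capacity beyond $R$ periods has exact order $R^{-1/(2K-1)}$. The worst-case loss from planning in closed cycles of $H$ periods has exact order $H^{-1/(2K)}$. Hence no power law holds uniformly over all networks. For $n$ storages of arbitrary durations and $R=H$, both quantities are $O(\sqrt{n\log H/H})$, and neither exponent can be improved. The lower bounds in terms of $K$ use specially built meshed DC networks, whose size is exponential in a power of $R$ or $H$. In these networks, short storages turn white noise into slow imbalances that only much longer storages can absorb.
\end{abstract}

\section{Introduction}
A grid that runs on wind and sun needs several storage technologies at once. Flywheels, batteries, pumped hydro and seasonal reservoirs differ by orders of magnitude in \emph{duration}, the ratio of energy capacity to power rating. An investor wants to know what is gained by making the long storages longer \cite{Sepulveda}. A planner wants to know what is lost by cutting time into cycles at whose ends every storage returns to its initial level \cite{Kotzur}.

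Long storage is usually thought to pay because weather and demand have long memory. With independent disturbances, its value should therefore vanish quickly. The theory of Qin, Chow, Yang and Rajagopal \cite{QCYR} supports this view. Let storage $v$ have power rating $U_v$ and duration $\rho_v\ge2$, and let $D_v$ bound the marginal cost at its bus. Without self-discharge, their online algorithm comes within
\begin{equation}\label{eq:old}
O\Big(\sum_v D_vU_v/\rho_v\Big)
\end{equation}
of the average cost attainable with unlimited capacity, on every network. If all durations are equal, a duration of order $1/\varepsilon$ thus captures all but $\varepsilon\sum_vD_vU_v$ of the value of storage. If they are not, \eqref{eq:old} does not tend to zero as the long storages grow. The obstacle is that the capacity of a short storage cannot be relaxed, and to the rest of the network its level is a source of memory.

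Earlier work falls into two groups. The first obtains sharp answers for particular systems. It includes the value of a single storage for balancing \cite{SuElGamal}, decision horizons for a single storage \cite{Cruise}, and scaling laws for identical storages on lattices \cite{Kanoria}. The second gives algorithms for general systems. Lyapunov optimization \cite{NeelyBook,Urgaonkar,QCYR} belongs here. So do recent first-order methods for multistage programs \cite{ZhangJaillet}, whose guarantees depend on the size of the state domain. We know of no result in either group that determines how the optimal cost depends on the long durations when short ones are present.

This paper determines that dependence in the worst case, for i.i.d.\ disturbances, convex Lipschitz costs, and storages with symmetric ratings and no self-discharge. All errors below are relative to $\sum_vD_vU_v$.

First, with $K$ distinct durations, accuracy $\varepsilon$ requires in the worst case a duration of order $\varepsilon^{-(2K-1)}$ and a planning cycle of order $\varepsilon^{-2K}$, and these always suffice. The familiar law $R^{-1}$ is the first member of a sequence $R^{-1},R^{-1/3},R^{-1/5},\dots$. The lower bounds hold in the DC model of \cite{QCYR}, with constant prices and independent $\pm1$ imbalances, and apply to every controller. The networks that attain them are artificial and very large.

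Second, for $n$ storages of any durations, cycles of length $H$ lose $O(\sqrt{n\log H/H})$. Apart from the logarithm, both exponents are optimal. So the time scale on which a network can create memory by itself is, roughly, the number of its storages.

Third, with no restriction on $K$ or $n$, the worst-case value of capacity beyond $R$ periods tends to zero, but more slowly than every power of $R$. Radial networks with bounded degrees, ratings, line limits and prices do obey a power law per bus, whatever their size and durations.

Our online algorithm adapts frame-based Lyapunov optimization \cite{NeelyBook}. Its closest relative is the method of Neely and Supittayapornpong \cite{NeelyMDP}, who control a few finite buffers by dynamic programming between forced renewals and the remaining queues by Lyapunov weights. What we add there is the choice of frame length and the proof that the resulting exponents are optimal. The bound in terms of $n$ uses Marton's coupling \cite{Marton}, whose online character was exploited in \cite{Etesami}. The lower bound combines an inequality of Welch type \cite{Welch} with the Gaussian sign identity behind Nesterov's $2/\pi$ theorem \cite{Nesterov}.

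Section~2 sets up the problem and Section~3 states the algorithm and the results. Sections~4 and~5 prove the upper and lower bounds. Section~6 concludes, and the appendices contain the remaining proofs.

\section{Problem Formulation}
\subsection{Storage and Network Models}
Time is slotted and all quantities are in energy units. The network has bus set $V$, and $n$ of the buses carry one storage each. The level $s_v(t)$ at the end of period $t$ is measured from the middle of its range. With $u_v(t)$ the amount charged,
\begin{equation}\label{eq:stor}
s_v(t)=s_v(t-1)+u_v(t),\qquad |u_v(t)|\le U_v,\qquad |s_v(t)|\le\rho_vU_v .
\end{equation}
We call $\rho_v\in(0,\infty)$ the \emph{duration}. It is half the usual energy-to-power ratio. This is the generalized storage of \cite{QCYR} with storage efficiency one and symmetric ramp limits.

Flows follow the DC model. Each bus has a phase angle, and the flow on a line is its admittance times the angle difference, subject to a limit in absolute value. Bus $v$ pays $g_v(u_v,f_v,\omega)$, where $f_v$ is its net inflow and $\omega$ collects the imbalances and prices of the period. A \emph{balancing cost} has the form
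\[
g_v=p_v^+(\delta_v-u_v+f_v)^++p_v^-(\delta_v-u_v+f_v)^-,
\]
where $\delta_v$ is the local imbalance, $p_v^\pm\ge0$ are constants, and $u_v=0$ at buses without storage. The \emph{stage cost} $g(u,\omega)$ is the minimum of $\sum_vg_v$ over feasible flows.

\begin{assumption}\label{as}
The disturbances $\omega(1),\omega(2),\dots$ are i.i.d.\ random vectors with law $P$. On the box $\prod_v[-U_v,U_v]$ the stage cost is bounded, measurable, convex in $u$, and satisfies
\[
|g(u,\omega)-g(u',\omega)|\le\sum_vD_v|u_v-u_v'| .
\]
\end{assumption}
Disturbances at different buses may be dependent. We write
\[
a_v=D_vU_v,\qquad A=\sum_va_v .
\]
Since $|g(u,\omega)-g(0,\omega)|\le A$, the number $A$ bounds what all the storages can save in one period.

\subsection{Duration and Horizon}
A \emph{policy} fixes a feasible initial level. It then chooses $u(t)$ from $\omega(1),\dots,\omega(t)$ and private randomness, subject to \eqref{eq:stor}. Its cost is
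\[
J=\limsup_{T\to\infty}\frac1T\,\E\sum_{t=1}^Tg(u(t),\omega(t)),
\]
and $\Js$ is the infimum over policies. By Lemma~\ref{lem:clip}(b), prescribing the initial level would not change $\Js$.

\begin{definition}
For $R\ge1$, let $\Js_R$ be the optimal cost when every $\rho_v$ is replaced by $\min(\rho_v,R)$. For an integer $H\ge1$, let $\Jc_H$ be the optimal cost among policies with $s(kH)=s(0)$ for all $k$.
\end{definition}
Thus $\Js_R-\Js$ is the value of all capacity beyond $R$ periods, and $\Jc_H-\Js$ is the loss from cyclic planning. A cyclic policy keeps $s_v$ in a fixed interval of length at most $2\min(\rho_v,H)U_v$. Shifting the origin gives
\begin{equation}\label{eq:order}
\Js\le\Js_H\le\Jc_H .
\end{equation}

The law $1/R$ already fails for a very simple system.
\begin{example}[Two batteries]\label{ex}
Two storages joined by an uncongested line balance a fair sign $\delta(t)$, so that $g=|\delta-u_1-u_2|$. Given $R\ge1$, put $q=\lceil\sqrt R\,\rceil$, $U_1=4$, $\rho_1=5q$ and $U_2=10/q$. Then $A\le14$, and $\Js_R-\Js\ge10^{-3}/q$ if $\rho_2$ is large enough. The first battery smooths the noise into a weak signal that persists for $q^2$ periods, which the second absorbs. See Appendix~\ref{app:relay}.
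\end{example}

\section{Online Algorithm and Performance Guarantees}
Algorithm~\ref{alg} plans the short storages exactly over a frame and sees the long ones only through prices proportional to their levels. With $\tau=1$ and no short storages it needs no statistics, and is a clipped form of the algorithm of \cite{QCYR}. For $\tau>1$ it needs $P$ and solves a $\tau$-period stochastic program. We make no claim about the time this takes.

\begin{algorithm}[htbp]
\caption{Lyapunov Optimization with Frames}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} duration limit $R$, frame length $\tau$, and a set $\mathcal S\subseteq\{v:\rho_v\le R\}$ of short storages.
\State Set $b_v=\min(\rho_v,R)U_v$ and $s_v(0)=0$ for all $v$.
\For{each frame of $\tau$ periods, with starting levels $x$}
\State Among causal plans that obey all ramp limits and the capacities in $\mathcal S$, find one minimizing
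\begin{equation}\label{eq:frame}
\E\sum_{t\in\text{frame}}\Big[g(u(t),\omega(t))+\sum_{v\notin\mathcal S}\frac{D_vx_v}{b_v}\,u_v(t)\Big].
\end{equation}
\State Run this plan, projecting $s_v(t-1)+u_v(t)$ onto $[-b_v,b_v]$ for each $v\notin\mathcal S$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Duration and Horizon Laws]\label{thm:main}
Let $K\ge1$.
\begin{enumerate}
\item[(a)] Suppose Assumption~\ref{as} holds and the durations take at most $K$ distinct values. Then for all $R,H\ge1$,
\[
\Js_R-\Js\le2A\,R^{-1/(2K-1)},\qquad \Jc_H-\Js\le4A\,H^{-1/(2K)} .
\]
Algorithm~\ref{alg} achieves the first bound for a suitable choice of $\tau$ and $\mathcal S$.
\item[(b)] There is $c_K>0$ such that for each $R\ge1$ (respectively $H\ge1$) some DC network as in (a) has
\[
\Js_R-\Js\ge c_KA\,R^{-1/(2K-1)}\qquad\big(\text{respectively }\Jc_H-\Js\ge c_KA\,H^{-1/(2K)}\big).
\]
This network has balancing costs, and its only random inputs are fair signs that are independent across buses and periods.
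\end{enumerate}
\end{theorem}

\begin{theorem}[Size Law]\label{thm:size}
Under Assumption~\ref{as}, for arbitrary durations and every integer $H\ge2$,
\[
\Js_H-\Js\le\Jc_H-\Js\le4A\sqrt{\frac{n\ln H}{H}} .
\]
If a bound $\Js_H-\Js\le CA\,n^aH^{-b}$ with $a,b\ge0$ holds for all such networks and all $H$, then $b\le1/2$ and $a\ge b$.
\end{theorem}

\begin{corollary}[Arbitrary Networks]\label{cor:all}
Under Assumption~\ref{as}, $\Js_R-\Js\le4A/\log_2R$ for all $R\ge2$. There are no constants $C,b>0$ such that $\Js_R-\Js\le CA\,R^{-b}$ for all such networks and all $R$.
\end{corollary}

\begin{corollary}[Radial Networks]\label{cor:tree}
Suppose Assumption~\ref{as} holds and the network is a tree with degrees at most $\Delta$, line limits at most $F$ and ratings at most $U$. Suppose each $g_v$ is bounded, convex in $(u_v,f_v)$, and $D$-Lipschitz in each of these two arguments. Then for arbitrary durations and all $H\ge2$,
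\[
\frac{\Jc_H-\Js}{|V|}\le D(2\Delta F+6U)\Big(\frac{\ln H}{H}\Big)^{1/3}.
\]
\end{corollary}

\section{Analysis of the Upper Bounds}
\subsection{Performance of the Algorithm}
A \emph{block} of length $\tau$ is a feasible causal trajectory $z(0),\dots,z(\tau)$ that may depend on a random seed independent of the disturbances. Its initial level is a function of the seed. Its \emph{cost} and \emph{bias} are
\[
\E\sum_{t=1}^\tau g\big(z(t)-z(t-1),\omega(t)\big)\qquad\text{and}\qquad\sum_vD_v\big|\E[z_v(\tau)-z_v(0)]\big| .
\]

\begin{lemma}[Balanced Blocks]\label{lem:block}
For all $\tau\ge1$ and $\eta>0$ there is a block with cost at most $\tau\Js+\eta$ and bias at most $\eta$.
\end{lemma}
\begin{proof}
Take a policy with $J<\Js+\eta/\tau$ and a large integer $M$. Draw $k$ uniformly from $\{0,\dots,M-1\}$, simulate the first $k\tau$ periods privately, and continue the policy for $\tau$ periods on the real disturbances. The cost of this block is $1/M$ times the expected cost of the first $M\tau$ periods. Its expected displacement telescopes, so the bias is at most $2\sum_va_v\rho_v/M$.
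\end{proof}

\begin{lemma}[Clipping]\label{lem:clip}
Let $|s(0)|\le b$ and $|u(t)|\le U$. Let $s(t)$ be the projection of $s(t-1)+u(t)$ onto $[-b,b]$, and put $e(t)=s(t-1)+u(t)-s(t)$. Then $|s(t)-s(t-1)|\le U$, and the following hold.
\begin{enumerate}
\item[(a)] $2b\sum_{t=1}^\tau|e(t)|\le s(0)^2-s(\tau)^2+2s(0)\sum_{t=1}^\tau u(t)+\tau^2U^2$.
\item[(b)] If a sequence $z(t)=z(t-1)+u(t)$ stays in $[-b,b]$, then $\sum_t|e(t)|\le|s(0)-z(0)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Projection is nonexpansive, which gives the ramp bound. For (a), sum the inequalities
\[
s(t)^2+2b|e(t)|\le(s(t-1)+u(t))^2\le s(t-1)^2+2s(0)u(t)+(2t-1)U^2 .
\]
For (b), note that $e(t)\,(s(t)-z(t))\ge0$. Hence $|s(t-1)-z(t-1)|=|s(t)-z(t)|+|e(t)|$.
\end{proof}

\begin{theorem}[Performance]\label{thm:alg}
Under Assumption~\ref{as}, Algorithm~\ref{alg} is feasible for the durations $\min(\rho_v,R)$, and its cost $J$ satisfies
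\begin{equation}\label{eq:gap}
J-\Js\le\sum_{v\in\mathcal S}a_v\frac{2\rho_v}{\tau}+\sum_{v\notin\mathcal S}a_v\frac{\tau}{2\min(\rho_v,R)} .
\end{equation}
\end{theorem}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:clip}. One admissible plan in \eqref{eq:frame} follows the operations of the block from Lemma~\ref{lem:block}, with each short storage clipped to its range. By Lemma~\ref{lem:clip}(b), clipping adds at most $2a_v\rho_v$ for each $v\in\mathcal S$. As $|x_v|\le b_v$, the expected linear term is at most the bias. Letting $\eta\to0$ shows that the minimum of \eqref{eq:frame} is at most $\tau\Js+2\sum_{v\in\mathcal S}a_v\rho_v$.

Put $L(s)=\sum_{v\notin\mathcal S}D_vs_v^2/(2b_v)$. The realized cost of a frame exceeds the planned cost by at most $\sum_{v\notin\mathcal S}D_v\sum_t|e_v(t)|$. By Lemma~\ref{lem:clip}(a), the expected realized cost plus the expected increase of $L$ is at most the minimum of \eqref{eq:frame} plus $\sum_{v\notin\mathcal S}D_v\tau^2U_v^2/(2b_v)$. Sum over frames, use that $L$ is bounded, and divide by the elapsed time.
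\end{proof}

The bound \eqref{eq:gap} is small when $\tau$ is far from all the durations. To obtain cyclic policies we need one more step.

\begin{lemma}[Closing a Block]\label{lem:close}
Every block $z$ of length $H$ yields an $H$-cyclic policy whose expected cost per cycle is at most $\mathrm{cost}(z)+\sum_vD_v\E|z_v(H)-z_v(0)|$.
\end{lemma}
\begin{proof}
Fix a value of the seed for which this quantity is at most its mean, so that $z(0)$ is deterministic. Let $s_v(t)$ be the median of $z_v(t)$ and the two numbers $z_v(0)\pm(H-t)U_v$. It lies between $z_v(0)$ and $z_v(t)$, moves by at most $U_v$ per period, and equals $z_v(0)$ at times $0$ and $H$. Moreover
\[
z_v(t)-s_v(t)=\big(z_v(t)-z_v(0)-(H-t)U_v\big)^+-\big(z_v(0)-z_v(t)-(H-t)U_v\big)^+ .
\]
Both terms start at zero and are nondecreasing in $t$. So the operations change by at most $|z_v(H)-z_v(0)|$ in total. Repeat this plan in every cycle.
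\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $q=R^{1/(2K-1)}$. If no duration exceeds $R$, declare all storages short and take $\tau\ge qR$. Then \eqref{eq:gap} is at most $2A/q$.

Otherwise at most $K-1$ distinct durations lie in $(0,R]$. So one of the $K$ intervals
\[
I_0=(0,q],\qquad I_j=(q^{2j-1},q^{2j+1}]\quad(1\le j\le K-1)
\]
contains no duration. For that $j$ take $\tau=\lceil q^{2j}\rceil$ and $\mathcal S=\{v:\rho_v\le q^{2j-1}\}$. A short storage has $2\rho_v/\tau\le2/q$. Any other has $\min(\rho_v,R)\ge q^{2j+1}\ge q\tau/2$. Again \eqref{eq:gap} is at most $2A/q$.

Lemmas~\ref{lem:block} and~\ref{lem:close}, applied to the truncated network, give $\Jc_H\le\Js_R+2AR/H$. The choice $R=H^{(2K-1)/(2K)}$ proves the second bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Use \eqref{eq:gap} with $\tau=2^j$ and $\mathcal S=\{v:2\rho_v\le\tau\}$, for $0\le j\le\log_2R$. If $\rho_v\le R$, the coefficient of $a_v$ is $\min(2\rho_v/\tau,\tau/(2\rho_v))$. Otherwise it is $\tau/(2R)$. In both cases its sum over $j$ is at most $4$. There are more than $\log_2R$ values of $j$, so one of them gives the bound. The second claim follows from Theorem~\ref{thm:main}(b), proved in Section~\ref{sec:lower}, with $1/(2K-1)<b$.
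\end{proof}

\subsection{Making the Terminal Level Deterministic}
Lemma~\ref{lem:close} charges the expected absolute displacement, which can be large even if the bias is zero. The next lemma charges only the bias. The idea is that the rounded displacement carries little information. It can be drawn in advance, and the controller can then be steered to it by misreporting a few disturbances. This is the only place where convexity is used.

\begin{lemma}\label{lem:det}
Every block $z$ of length $H\ge2$ yields an $H$-cyclic policy whose expected cost per cycle is at most $\mathrm{cost}(z)+\mathrm{bias}(z)+4A\sqrt{nH\ln H}$.
\end{lemma}
\begin{proof}
Let the block have seed $\zeta$ and be driven by disturbances $\omega'=(\omega'(1),\dots,\omega'(H))$. The displacement $x_v=(z_v(H)-z_v(0))/U_v$ lies in $[-H,H]$. Split this range into $H$ intervals of length $2$ and round $x_v$ to the midpoint $\hat x_v$ of its interval. Then $|x_v-\hat x_v|\le1$, and $\hat x$ takes at most $H^n$ values.

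Let $Q_t$ be the conditional law of $\omega'(t)$ given $\zeta$, $\hat x$ and $\omega'(1),\dots,\omega'(t-1)$. Since $\zeta$ is independent of $\omega'$, the chain rule for relative entropy gives
\[
\sum_{t=1}^H\E\,\mathrm{KL}(Q_t\,\|\,P)=I(\omega';\hat x\mid\zeta)\le n\ln H .
\]

Now generate these variables in another order. Draw $(\zeta,\hat x)$ first, independently of the real disturbances $\omega$. In period $t$, observe $\omega(t)$ and use fresh randomness to draw $\omega'(t)$ from a maximal coupling of $P$ and $Q_t$. As $\omega(t)$ has law $P$ given the past, the triple $(\zeta,\hat x,\omega')$ keeps its original law. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Cauchy--Schwarz,
\[
\sum_{t=1}^H\Pr[\omega'(t)\ne\omega(t)]\le\sqrt{nH\ln H/2}.
\]
Drive the block by $\omega'$ but pay the real costs. We have $|g(u,\cdot)-g(0,\cdot)|\le A$, and $\omega(t)$ and $\omega'(t)$ have the same law. So the expected cost is at most $\mathrm{cost}(z)+A\sqrt{2nH\ln H}$.

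Finally, average out the private randomness by setting $\bar z(t)=\E[z(t)\mid\omega]$. This trajectory is causal, because $z(t)$ depends only on $\omega(1),\dots,\omega(t)$ and on randomness independent of $\omega$. It is feasible by convexity of \eqref{eq:stor}, and costs no more by Jensen's inequality. Since $\hat x$ is independent of $\omega$,
\[
\big|\E[x_v\mid\omega]\big|\le|\E\hat x_v|+1\le|\E x_v|+2 .
\]
Apply Lemma~\ref{lem:close} to $\bar z$, and note that $\sqrt{2nH\ln H}+2\le4\sqrt{nH\ln H}$.
\end{proof}

Lemmas~\ref{lem:block} and~\ref{lem:det}, together with \eqref{eq:order}, prove the upper bound in Theorem~\ref{thm:size}.

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
Fix an integer $k\ge1$ and root the tree. Repeatedly take a deepest bus whose remaining subtree has more than $k$ buses, and cut all its lines. This cuts at most $\Delta|V|/k$ lines and leaves components of at most $k$ buses. On a tree, any flows within the line limits are feasible. Forcing zero flow on the cut lines therefore raises the stage cost by at most $2DF\Delta|V|/k$.

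Take a block from Lemma~\ref{lem:block} and apply Lemma~\ref{lem:det} to its restriction to each component, keeping the full vector $\omega$ as the disturbance. Running the resulting policies together gives
\[
\Jc_H-\Js\le2DF\Delta|V|/k+4DU|V|\sqrt{k\ln H/H}.
\]
Choose $k=\lceil(H/\ln H)^{1/3}\rceil$.
\end{proof}

\section{Analysis of the Lower Bounds}\label{sec:lower}
We build a cascade of $K$ layers of storages, with a scale parameter $q$. Each layer but the last can get rid of energy at a rate of order $1/q$ only. As in Example~\ref{ex}, it must then withdraw in a pattern that changes slowly. The network converts this weak pattern into a full-power input to the next layer. The conversion is designed so that this input has mean zero in the long run, but cannot be made to cancel over a moderate number of patterns. Each layer multiplies the time scale by $q^2$, while the cost at stake remains of order $1/q$.

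\subsection{The Cascade}
For $x,y\in\real^k$ we use the normalized quantities
\[
\ip xy=\frac1k\sum_ix_iy_i,\qquad|x|_2=\ip xx^{1/2},\qquad|x|_1=\frac1k\sum_i|x_i|\le|x|_2 .
\]
The \emph{coherence} of a probability vector $p$ on a finite set $\Y\subset\real^k$ is
\[
\coh(p)=\Big(\sum_{y,y'\in\Y}p_yp_{y'}\ip y{y'}^2\Big)^{1/2}.
\]
By Jensen's inequality, $\coh(p)\ge|\sum_yp_yy|_2^2$. The next lemma supplies the conversion.

\begin{lemma}[Lifting]\label{lem:lift}
Let $\Y$ be a finite subset of $\{y\in\real^k:|y|_2\le1\}$ containing $0$. Let $Y,Y'$ be independent, with a common law on $\Y$ of coherence at most $\beta$. For every integer $k'\ge\beta^{-2}\max(1,\ln|\Y|)$ there is a map $\Psi:\Y\to\real^{k'}$ such that:
\begin{enumerate}
\item[(a)] $\E\Psi(Y)=0$, and each coordinate of $\Psi$ takes values in an interval of length $2$;
\item[(b)] $|\sum_yp_y\Psi(y)|_1\ge\frac2\pi\coh(p)-6\beta$ for every probability vector $p$ on $\Y$;
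\item[(c)] $\E\ip{\Psi(Y)}{\Psi(Y')}^2\le36\beta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The coordinates are centered, weighted signs of random quadratic forms. See Appendix~\ref{app:lift}.
\end{proof}

Fix $K$. Put $N_j=(12\kappa)^{3^j-1}$ for $0\le j\le K$, where the integer $\kappa\ge3$ is chosen so that
\begin{equation}\label{eq:kappa}
24KN_Ke^{-\kappa}\le1 .
\end{equation}
This is possible because $N_K$ is a polynomial in $\kappa$. These constants depend only on $K$. For an integer $q\ge1$ define
\[
W_j=N_jq^{2j},\quad\gamma_j=\frac{\kappa}{N_jq},\quad\gamma=\gamma_K,\quad\beta=\frac\gamma{24},\quad n_1=\lceil\beta^{-2}\rceil,\quad n_{j+1}=n_1^2q^{2j}\ \ (j\ge1).
\]
From $N_{j+1}=(12\kappa)^2N_j^3$ we see that $W_j$ divides $W_{j+1}$, and that
\begin{equation}\label{eq:id}
N_j^{-2}\sqrt{W_j/W_{j+1}}=12\gamma_{j+1}.
\end{equation}

We now define random vectors $X_j\in\real^{n_j}$ and maps $\Psi_j$ recursively. Each $X_j$ will be centered, have each coordinate in an interval of length $2$, and satisfy $\E\ip{X_j}{X_j'}^2\le36\beta^2$ for an independent copy $X_j'$. Let $X_1$ be uniform on $\{\pm1\}^{n_1}$, for which this expectation is $1/n_1$. Given $X_j$ with $j<K$, take $q^2$ independent copies $X_j^{(i)}$ and set
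\[
Z_j=\frac1q\sum_{i=1}^{q^2}X_j^{(i)},\qquad Y_j=\frac{Z_j}{\kappa}\,\mathbf 1\{|Z_j|_2\le\kappa\}.
\]
Let $\Y_j$ be the support of $Y_j$ together with $0$. The vectors $Z_j$ and $X_j$ have the same second-moment matrix, so $\E\ip{Z_j}{Z_j'}^2\le36\beta^2$. Hence the law of $Y_j$ has coherence at most $6\beta/\kappa^2\le\beta$. Also, $Y_j$ is a function of $n_1q^{2j}$ signs, so $\ln|\Y_j|\le n_1q^{2j}$. Lemma~\ref{lem:lift} gives a map $\Psi_j:\Y_j\to\real^{n_{j+1}}$, and $X_{j+1}=\Psi_j(Y_j)$ has the required properties.

Layer $j$ consists of $n_j$ storages of rating $4$, with operations $u^j$ and levels $s^j$. For $j<K$ their duration is $\kappa q^{2j-1}/2$, so that $|s_v^j|\le2\kappa q^{2j-1}$. The last layer has a common duration that will be taken large. The disturbance $\delta(t)$ is a fresh copy of $X_1$. In each period the operator also chooses a probability vector $p^j$ on each $\Y_j$. These determine the withdrawal patterns $y^j$ and the inputs $d^j$:
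\[
y^j=\sum_yp^j_y\,y,\qquad d^{j+1}=\sum_yp^j_y\Psi_j(y)\quad(j<K),\qquad d^1=\delta,\qquad y^K=0 .
\]
The stage cost of the cascade is
\begin{equation}\label{eq:cascade}
g(u,\delta)=\min_{p^1,\dots,p^{K-1}}\ \sum_{j=1}^K\Big|d^j-\frac\kappa q\,y^j-u^j\Big|_1 .
\end{equation}
It is nonnegative and satisfies Assumption~\ref{as} with $D_v=1/n_j$ in layer $j$. Thus $A=4K$. The number of storages is at most $C_Kq^{2K+2}$, where $C_K$ depends only on $K$.

\begin{lemma}[Cheap Operation]\label{lem:cheap}
If the last layer has large enough duration, the cascade has $\Js\le\gamma/4$.
\end{lemma}
\begin{proof}
Layer $j$ collects its input for $q^{2j}$ periods and withdraws the total during the next $q^{2j}$ periods. See Appendix~\ref{app:relay}.
\end{proof}

\subsection{Slow Imbalances Propagate}
\begin{lemma}\label{lem:prop}
Take any policy for the cascade and any interval $(t_0,t_0+W]$ with $W_{K-1}\le W\le W_K$. If the expected cost per period on this interval is at most $\gamma/2$, then
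\[
\E\,|s^K(t_0+W)-s^K(t_0)|_1>4\gamma W .
\]
\end{lemma}
\begin{proof}
Let $p^j(t)$ be measurable minimizers in \eqref{eq:cascade}. A bar denotes the time average over a window. A sum of $\ell$ fair signs has second moment $\ell$ and fourth moment at most $3\ell^2$. By H\"older's inequality, on a window of length $\ell\le W_1$,
\begin{equation}\label{eq:khin}
\E|\bar\delta|_1\ge(3\ell)^{-1/2}\ge(3W_1)^{-1/2}\ge6\gamma_1 .
\end{equation}

We also need a deterministic estimate. Suppose a window of length $\ell$ contains $m$ disjoint windows of length $W_j$, on which $p^j$ and $y^j$ have averages $\bar p_i$ and $\bar y_i$. The average of $p^j$ over the large window satisfies $\bar p\ge(W_j/\ell)\sum_i\bar p_i$ entrywise. All terms in $\coh(\bar p)^2$ are nonnegative, so we may drop those that pair different windows:
\[
\coh(\bar p)^2\ge\frac{W_j^2}{\ell^2}\sum_{i=1}^m\coh(\bar p_i)^2\ge\frac{W_j^2}{\ell^2}\sum_{i=1}^m|\bar y_i|_1^4\ge\frac{W_j^2m}{\ell^2}\Big(\frac1m\sum_{i=1}^m|\bar y_i|_1\Big)^4 .
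\]
By Lemma~\ref{lem:lift}(b) and $6\beta=\gamma/4$, on the large window
\begin{equation}\label{eq:welch}
|\bar d^{\,j+1}|_1\ge\frac2\pi\,\frac{W_j\sqrt m}{\ell}\Big(\frac1m\sum_{i=1}^m|\bar y_i|_1\Big)^2-\frac\gamma4 .
\end{equation}

Let $I$ consist of the first $\lfloor W/W_{K-1}\rfloor W_{K-1}\ge W/2$ periods of the given interval. The expected cost per period on $I$ is at most $\gamma$. For $1\le j<K$, partition $I$ into windows of length $W_j$. Let $\E_j$ denote expectation combined with a uniform choice among these windows. We claim that
\begin{equation}\label{eq:ind}
\E_j|\bar d^{\,j}|_1\ge6\gamma_j\qquad\text{and}\qquad\E_j|\bar y^j|_1\ge1/N_j .
\end{equation}

The first inequality implies the second. Indeed, the capacities of layer $j$ give $|\bar u^j|_1\le4\kappa q^{2j-1}/W_j=4\gamma_j$. The cost bound gives $\E_j|\bar d^{\,j}-\frac\kappa q\bar y^j-\bar u^j|_1\le\gamma\le\gamma_j$. Hence $\frac\kappa q\,\E_j|\bar y^j|_1\ge\gamma_j$, as required.

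For $j=1$ the first inequality is \eqref{eq:khin}. Suppose \eqref{eq:ind} holds for $j$ and $j+1<K$. Apply \eqref{eq:welch} with $\ell=W_{j+1}=mW_j$. Jensen's inequality and \eqref{eq:id} give
\[
\E_{j+1}|\bar d^{\,j+1}|_1\ge\frac{24}\pi\gamma_{j+1}-\frac\gamma4\ge6\gamma_{j+1},
\]
which proves the claim.

If $K\ge2$, apply \eqref{eq:welch} once more to the whole interval, with $j=K-1$, $\ell=W$ and $m=\lfloor W/W_{K-1}\rfloor$. Here $W_{K-1}\sqrt m/W\ge\sqrt{W_{K-1}/(2W_K)}$, so
\[
\E|\bar d^{\,K}|_1\ge\frac{24}{\pi\sqrt2}\gamma-\frac\gamma4\ge5\gamma .
\]
For $K=1$ the bound $5\gamma$ follows from \eqref{eq:khin}. Since $y^K=0$, the cost bound gives $\E|\bar d^{\,K}-\bar u^K|_1\le\gamma/2$. Therefore $\E|\bar u^K|_1>4\gamma$.
\end{proof}

\subsection{Realization by a DC Network}
\begin{lemma}\label{lem:dc}
Let $\mathcal P\subset\real^n$ be a nonempty polytope, and let $D_1,\dots,D_n,\eta>0$. There is a connected DC network with positive admittances, positive line limits and balancing costs that has the following properties. Storage bus $v$ pays $D_v|\delta_v-u_v+f_v|$, the other buses have constant imbalances, and for all $u$ and $\delta$ the stage cost is within $\eta$ of
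\[
\min_{x\in\mathcal P}\sum_vD_v|\delta_v-u_v+x_v| .
\]
\end{lemma}
\begin{proof}
Phase angles encode a convex combination of the vertices. See Appendix~\ref{app:dc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose a policy for the cascade has $J<\gamma/2$. Then for any $W$, some interval $(kW,(k+1)W]$ has expected cost per period at most $\gamma/2$.

Let $R\le q^{2K-1}$ and take $W=W_K$. Lemma~\ref{lem:prop} gives an expected displacement above $4\gamma W_K=4\kappa q^{2K-1}>8R$. This is impossible for storages of rating $4$ and duration at most $R$. So $\Js_R\ge\gamma/2$.

Let $H\le q^{2K}$ and take for $W$ the largest multiple of $H$ not exceeding $W_K$. Then $W\ge W_K/2\ge W_{K-1}$. Lemma~\ref{lem:prop} gives a positive expected displacement, which is impossible for an $H$-cyclic policy. So $\Jc_H\ge\gamma/2$.

By Lemma~\ref{lem:cheap}, both gaps are at least $\gamma/4$. The cost \eqref{eq:cascade} has the form in Lemma~\ref{lem:dc}, with $\delta_v=0$ outside the first layer and $\mathcal P$ a linear image of a product of simplices. Taking $\eta=\gamma/16$ gives a DC network with the same storages, with $A=4K$, and with both gaps at least
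\begin{equation}\label{eq:final}
\gamma/8=\kappa/(8N_Kq).
\end{equation}
Choose $q=\lceil R^{1/(2K-1)}\rceil$ or $q=\lceil H^{1/(2K)}\rceil$. This proves the claim with $c_K=\kappa/(64KN_K)$.
\end{proof}

\begin{proof}[Proof of the last claim of Theorem~\ref{thm:size}]
Example~\ref{ex} has $n=2$ and forces $b\le1/2$. Next use \eqref{eq:final} with $R=H=q^{2K-1}$ and $n\le C_Kq^{2K+2}$. Letting $q\to\infty$ gives $(2K+2)a\ge(2K-1)b-1$. Letting $K\to\infty$ gives $a\ge b$.
\end{proof}

\begin{remark}[Forecasts Do Not Replace Duration]
Lemma~\ref{lem:prop} does not use causality. On these networks, a clairvoyant operator with durations cut to $R$ pays at least $c_KA\,R^{-1/(2K-1)}$ more than a causal operator with the full storages.
\end{remark}

\section{Conclusions and Future Work}
We asked how long storage must last when the disturbances have no memory at all. Under Assumption~\ref{as} and without self-discharge, the worst-case answer is set by the number of distinct durations. Each additional one multiplies the required duration and planning cycle by a factor of order $\varepsilon^{-2}$. The number of storages limits this effect, as does a radial topology with bounded parameters.

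Several questions remain. (i) With $K$ and $n$ unrestricted, we have shown only that the worst-case rate is $O(1/\log R)$ and is not bounded by any negative power of $R$. (ii) Our hard networks have exponentially many auxiliary buses, extreme admittances and prices, and very small constants $c_K$. They rule out better general guarantees, but do not show that the effect is large in existing grids. We do not know the exponents for meshed networks with bounded degrees and parameters, nor whether $1/3$ is sharp in Corollary~\ref{cor:tree}. (iii) A storage with self-discharge also acts as a sink whose strength grows with its capacity, so that case needs a different formulation.

\appendix
\section{Proof of the Lifting Lemma}\label{app:lift}
Let $G$ be a $k\times k$ matrix of independent standard Gaussians. Write $M\bullet M'$ for the entrywise inner product and $\|M\|$ for the Frobenius norm. For nonzero $M,M'$, the Gaussian sign identity states that
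\[
\E\big[\sign(G\bullet M)\sign(G\bullet M')\big]=\frac2\pi\arcsin r,\qquad r=\frac{M\bullet M'}{\|M\|\,\|M'\|}.
\]
For $r\in[0,1]$ this value lies between $2r/\pi$ and $r$.

Put $M_y=yy^{\mathsf T}/k$ and $M_p=\sum_yp_yM_y$. Then $M_y\bullet M_{y'}=\ip y{y'}^2\ge0$, $\|M_y\|\le1$ and $\|M_p\|=\coh(p)$. Define
\[
\phi(y)=\|M_y\|\sign(G\bullet M_y)\in[-1,1],\qquad\phi_p=\sum_yp_y\phi(y).
\]
The identity gives
\begin{equation}\label{eq:ker}
0\le\E[\phi(y)\phi(y')]\le\ip y{y'}^2 .
\end{equation}
If $M_p\ne0$, it also gives
\begin{equation}\label{eq:l1}
\E|\phi_p|\ge\E\big[\phi_p\sign(G\bullet M_p)\big]\ge\frac2\pi\sum_yp_y\frac{M_y\bullet M_p}{\|M_p\|}=\frac2\pi\coh(p).
\end{equation}
The resulting bound on $\E|\phi_p|$ is trivial if $M_p=0$.

Let $\Phi:\Y\to\real^{k'}$ consist of $k'$ independent copies $\phi^{(i)}$ of $\phi$. Put $\Phi_p=\sum_yp_y\Phi(y)$ and $\mu=\E_Y\Phi(Y)$. Consider three functions of $\Phi$:
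\[
\xi_1=\sup_p\big(\E|\phi_p|-|\Phi_p|_1\big),\qquad\xi_2=|\mu|_2,\qquad\xi_3=\big(\E_{Y,Y'}\ip{\Phi(Y)}{\Phi(Y')}^2\big)^{1/2}.
\]
All three are nonnegative, the first because $0\in\Y$. Let $\epsilon_i$ be independent fair signs. Symmetrization, the contraction principle for the $1$-Lipschitz map $|\cdot|$, and Massart's bound for a finite class \cite[Chapter~26]{SSBD} give, in this order,
\[
\E\xi_1\le2\,\E\sup_p\frac1{k'}\sum_i\epsilon_i|\phi_p^{(i)}|\le2\,\E\max_{y\in\Y}\frac1{k'}\sum_i\epsilon_i\phi^{(i)}(y)\le2\sqrt{\frac{2\ln|\Y|}{k'}}\le3\beta .
\]
The second step also uses that a linear function of $p$ is maximized at a point mass. By \eqref{eq:ker}, $\E\xi_2^2\le\beta^2$. For fixed $y,y'$, the variable $\ip{\Phi(y)}{\Phi(y')}$ has variance at most $1/k'$ and squared mean at most $\ip y{y'}^2$. So $\E\xi_3^2\le2\beta^2$.

Hence some realization has $\xi_1+\xi_2+\xi_3\le6\beta$. Fix it and set $\Psi=\Phi-\mu$. Property (a) is immediate. Property (b) follows from \eqref{eq:l1} and $|\Phi_p-\mu|_1\ge\E|\phi_p|-\xi_1-\xi_2$. For (c), a random vector $X\in\real^{k'}$ with an independent copy $X'$ satisfies $\E\ip X{X'}^2=\|\E XX^{\mathsf T}\|^2/k'^2$. Centering decreases $\E XX^{\mathsf T}$ in the semidefinite order, and hence decreases its Frobenius norm. The left side of (c) is therefore at most $\xi_3^2$. \qed

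\section{Proofs of Lemma~\ref{lem:cheap} and Example~\ref{ex}}\label{app:relay}
\begin{lemma}\label{lem:walk}
Let $d_1,\dots,d_{q^2}$ be independent and centered, each with values in an interval of length $2$. Let $x_0=0$, and let $x_i$ be the projection of $x_{i-1}+d_i/q$ onto $[-\kappa,\kappa]$. The total distance $\Lambda$ moved by the projections satisfies $\E\Lambda\le1/\sinh\kappa$.
\end{lemma}
\begin{proof}
Let $\lambda_i$ be the distance moved at step $i$. Convexity gives $\cosh x_i+\lambda_i\sinh\kappa\le\cosh(x_{i-1}+d_i/q)$. Hoeffding's lemma gives $\E e^{\pm d_i/q}\le e^{1/(2q^2)}$. Hence
\[
\E\cosh x_i\le e^{1/(2q^2)}\,\E\cosh x_{i-1}-\sinh\kappa\;\E\lambda_i .
\]
Iterating yields $1\le e^{1/2}-\sinh\kappa\;\E\Lambda$.
\end{proof}

\noindent{\bf Proof of Lemma~\ref{lem:cheap}.}
We define the policy layer by layer and maintain the following property. After a finite delay, the input $d^j$ is constant on consecutive stretches of $q^{2j-2}$ periods, and its values on these stretches are independent copies of $X_j$. This holds for $j=1$. A layer stays idle at level zero during its delay, which does not affect the average cost.

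Let $j<K$, and group $q^2$ stretches into a round. Measure energy in units of $q^{2j-1}$. A stretch then delivers a copy of $X_j/q$, a round delivers a copy of $Z_j$, and each storage has range $[-2\kappa,2\kappa]$. Split each storage into two compartments of range $[-\kappa,\kappa]$. In each round, one compartment starts at zero and absorbs the input with clipping. The other returns to zero at a constant rate from the level it reached in the previous round. They then swap roles. In the original units each compartment moves by at most $2$ per period, so the rating is respected.

Throughout a round, let $p^j$ be the point mass at the value of $Y_j$ computed from the previous round. This is causal, and it gives $d^{j+1}$ the required property. The total withdrawal during the round is $\kappa Y_j$ units.

The input is constant on each stretch, so the absorbing compartment follows the walk of Lemma~\ref{lem:walk}. Suppose it clips $\Lambda_v$ units and ends at $x_v$. The mismatch between release and withdrawal in the next round is
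\[
|x_v-\kappa Y_{j,v}|\le\Lambda_v+|Z_{j,v}|\,\mathbf 1\{|Z_j|_2>\kappa\}.
\]
One unit per round is $1/q$ per period. So the average cost of layer $j$ is at most
\[
\frac1q\Big(\frac2{\sinh\kappa}+\E\big[|Z_j|_2\,\mathbf 1\{|Z_j|_2>\kappa\}\big]\Big).
\]
The function $x\mapsto\cosh\sqrt x$ is convex, so Hoeffding's lemma gives $\E\cosh|Z_j|_2\le\max_v\E\cosh Z_{j,v}\le e^{1/2}$. As $x/\cosh x$ decreases for $x\ge2$, the expectation in the display is at most $e^{1/2}\kappa/\cosh\kappa$. Layer $j$ therefore costs at most $6\kappa e^{-\kappa}/q$.

The last layer absorbs its input with clipping at $\pm b$, in the original units. Its level at the start of a stretch is independent of the centered input on that stretch. By Lemma~\ref{lem:clip}(a), its average cost is at most $2q^{2K-2}/b$, which is below $6\kappa e^{-\kappa}/q$ for large $b$. The total is at most $6K\kappa e^{-\kappa}/q\le\gamma/4$, by \eqref{eq:kappa}. \qed

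\medskip
\noindent{\bf Proof of Example~\ref{ex}.}
Operate the first battery as layer $1$ above, with $\kappa=10$, and pass its release to the second battery. The release rate is at most $10/q$ in absolute value, and is symmetric and i.i.d.\ across rounds. By Lemmas~\ref{lem:walk} and~\ref{lem:clip}(a), $\Js\le1/(q\sinh10)+o(1)$ as $\rho_2\to\infty$. So $\Js\le2\cdot10^{-4}/q$ for large $\rho_2$.

After truncation at $R\le q^2$ we have $|s_1+s_2|\le30q$. The first inequality in \eqref{eq:khin} holds for every $\ell$. On a window of length $\ell=(180q)^2$, the expected cost per period is therefore at least $(3\ell)^{-1/2}-60q/\ell\ge1.3\cdot10^{-3}/q$. \qed

\section{Polytopes as DC Networks}\label{app:dc}
We prove Lemma~\ref{lem:dc}. Let $x^1,\dots,x^M$ be the vertices of $\mathcal P$. Create a reference bus $o$ with angle zero, and buses $i^+$ and $i^-$ for each $i\le M$. All these buses have zero cost. Join each $i^\pm$ to $o$ by a line of admittance $1$ and limit $1$, so that its angle $\theta_i^\pm$ ranges over $[-1,1]$.

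Every other bus is joined to $o$ by a line of admittance $1$ and limit $\epsilon$. It is also joined to some of the buses $i^\pm$, by lines whose limits are too large to bind. First take $\epsilon=0$. Such a bus then has angle zero, and its inflow is the sum of its neighbors' angles weighted by the admittances.

Join storage bus $v$ to $i^+$ with admittance $x_v^i$ if $x_v^i>0$, and to $i^-$ with admittance $-x_v^i$ if $x_v^i<0$. Using lines of admittance $1$, add buses with inflows $\theta_i^+$ and $\theta_i^++\theta_i^-$ for each $i$, and one bus with inflow $\sum_i\theta_i^+$. Give them the balancing costs
\[
\Pi\,(\theta_i^+)^-,\qquad\Pi\,|\theta_i^++\theta_i^-|,\qquad\Pi\,\Big|\sum_i\theta_i^+-1\Big| .
\]
These penalties all vanish exactly when $\theta^+$ is a probability vector and $\theta^-=-\theta^+$. In that case the storage buses receive $\sum_i\theta_i^+x^i$, which ranges over $\mathcal P$.

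The cost of the storage buses is Lipschitz in the angles, uniformly in $(u,\delta)$. The angles range over a compact cube. Outside any given neighborhood of its zero set, the total penalty is at least a positive multiple of $\Pi$. Hence for large $\Pi$ the stage cost is uniformly within $\eta/2$ of the target.

Fix such a $\Pi$. For given angles $\theta^\pm$, allowing $\epsilon>0$ changes each inflow by $O(\epsilon)$, uniformly in $(u,\delta)$. A small positive $\epsilon$ therefore changes the stage cost by at most $\eta/2$. \qed

\end{document}
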